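\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eout}{e_{\mathrm{out}}}
\newcommand{\pmix}{\pi_{\mathrm{mix}}}
\newcommand{\pgr}{\pi_{\mathrm{grade}}}

\title{\textbf{When Search Sorts the Web\\ \large Publisher Classes and the Rent of the Crawlable Commons}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In Peyronnet's crawlable commons, each generative search engine applies one extraction rate to the whole web, and competition dissipates the rent of the corpus. We ask what happens when engines can tell publishers apart. Publishers are sorted into classes, and each of $m$ engines with equal market shares chooses one stationary rate per class.

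For large $m$, we determine up to constant factors the largest equilibrium rent that $k\ge2$ classes can support. If opting out begins strictly before the erosion threshold, this rent is of order $\min\{1,k/m\}$: a number of classes linear in the number of engines is necessary and sufficient to avoid dissipation. Otherwise it is of order $1/m$, whatever the number of classes. The upper bounds cover every pure equilibrium and need no concavity assumption. The lower bounds concern the best equilibrium.

Sorting publishers by quality preserves the rent only under a strictly stronger condition, which we also determine. Between the two conditions, the classes must mix good and bad publishers. On the parameters of the original paper, quality grades dissipate the rent, while one mixed classification supports over 60\% of the single-engine rent, with no opt-out, for every $m\ge8$.
\end{abstract}

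\section{Introduction}\label{sec:intro}

A generative search engine (GSE) uses web pages without sending readers to them. Peyronnet \cite{peyronnet} studies the consequences by treating the crawlable corpus as a renewable common-pool resource. An engine keeps a fraction $e$ of the value of each page, its extraction rate. Above an opt-out threshold $\eout$, the best publishers block the crawlers. Above an erosion threshold $e^*$, revenue no longer pays for renewal and the corpus dies. When $m$ engines compete, and under a concavity assumption, the sustainable symmetric equilibrium rate tends to $e^*$ as $m$ grows. The \emph{rent}, that is the total payoff of the engines, tends to zero, and so does the corpus.

Quality is observable in that model, yet each engine treats all publishers alike. This raises a question: \emph{which publishers should the engines be allowed to treat differently, if the commons is to survive competition?} We let a designer sort publishers into classes, and each engine choose one rate per class. The designer sets no rate and makes no payment. As in \cite{peyronnet}, rates are stationary, market shares are equal, payoffs are long-run averages, and a publisher is open to all engines or to none.

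Our main result is that, for $k\ge2$ and $m$ large, the best equilibrium rent over all classifications with at most $k$ classes is
\[
\Theta\bigl(\min\{1,k/m\}\bigr)\quad\text{if } e^*>\eout,
\qquad\qquad
\Theta(1/m)\quad\text{if } e^*\le\eout .
\]
In the first case the commons can withstand any number of engines. In the second, no classification saves it.

The obvious classification, by quality, can fail where others succeed. It lets the engines push each publisher down to its outside option, so it works only if these options suffice to finance renewal. This is strictly more demanding than $e^*>\eout$. In the gap, the rent can be preserved by classes in which a thin slice of publishers on the verge of leaving shares its rate with many publishers of lower quality.

Section~\ref{sec:related} reviews related work and Section~\ref{sec:model} adds classes to the model. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:mixed} matches them. Section~\ref{sec:grades} treats quality grades. Section~\ref{sec:mechanism} discusses classification as a survival mechanism, and Appendix~\ref{sec:appendix} works out an example.

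\section{Related work}\label{sec:related}

\emph{\bf The crawlable commons.} The model, its two thresholds and the dissipation theorem for uniform rates are due to \cite{peyronnet}, which carries Gordon's analysis of fisheries \cite{gordon} over to web content. Other recent work designs prices or marketplaces for the content used by AI systems \cite{archer,mobius}. Our instrument involves no price.

\medskip
\emph{\bf Complementary monopolies.} A publisher reacts to the sum of the engines' rates, as a buyer of perfect complements reacts to the sum of their prices \cite{cournot,amir}. Richer contracts can remove the resulting inefficiency \cite{spulber}. Here the classes are also linked through a common stock, which can die even though every publisher participates.

\medskip
\emph{\bf Thresholds and pivotal players.} It is classical that a known threshold can make every player pivotal and so support restraint \cite{nash,bagnoli}, and that noise undermines this effect \cite{alnajjar,barrett}. Our equilibria rest on this idea, with the publishers' participation constraints as thresholds.

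\medskip
\emph{\bf Segmentation.} Optimizing over all segmentations of a population is the approach of Bergemann, Brooks and Morris \cite{bbm}. They show that pooling types protects buyers from a monopolist, and our mixed classes protect publishers in a similar way. Using spare discipline in one market to support restraint in another goes back to \cite{bernheim}. We measure the fineness of a classification by its maximal leakage \cite{issa}.

\medskip
What we add is the exact condition under which some segmentation preserves the commons against many engines, the order of the number of segments it takes, and the stronger condition needed by quality grades.

\section{The commons with publisher classes}\label{sec:model}

\subsection{Agents}

We keep the primitives of \cite{peyronnet}. A publisher of quality $\theta\in[0,1]$ that faces the rate $e$ earns $r(1-e)\theta$ if it is open to crawlers and $\omega\theta-\kappa$ if it is closed. It stays open when indifferent. Revenue is converted into content with productivity $\pi$, the corpus has capacity $K$, and it depreciates at rate $\lambda(e)=\lambda(0)+\delta e$.

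\begin{assumption}[primitives]\label{ass:prim}
Quality has a continuous density $f$ on $[0,1]$, with $0<f_-\le f\le f_+$ and distribution function $F$. The parameters $\pi,K,\lambda(0),\delta$ are positive, $0<\kappa<\omega<r$, and $\pi r\,\E[\theta]>\lambda(0)$.
\end{assumption}

The last inequality says that the corpus survives without extraction. Put $\theta_0:=\kappa/\omega$ and
\[
s(\theta):=0\ \text{ on }[0,\theta_0],\qquad s(\theta):=\frac{\omega\theta-\kappa}{r\theta}\ \text{ on }[\theta_0,1].
\]
A publisher stays open if and only if $1-e\ge s(\theta)$, so $s(\theta)$ is the share of traffic it requires. Publishers below $\theta_0$ never leave, and $\eout=1-s(1)$. On $[\theta_0,1]$,
\begin{equation}\label{eq:slope}
\kappa/r\;\le\; s'\;\le\; D:=\kappa/(r\theta_0^2).
\end{equation}

A \emph{classification} gives each publisher a label $\ell$ in a measurable space, possibly at random. Formally, it is a joint law $\PP$ of $(\theta,\ell)$ under which $\theta$ has density $f$. The publishers with a given label form a \emph{class}. Each of $m$ engines chooses a measurable rate $e_i(\ell)\in[0,1]$. A publisher faces the average rate $\bar E(\ell)=\frac1m\sum_ie_i(\ell)$, so the set of open publishers is
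\[
A:=\{1-\bar E(\ell)\ge s(\theta)\}.
\]

\subsection{State variables and payoffs}

We write $\E[\,\cdot\,;A]$ for the integral over $A$, and define
\[
M:=\PP(A),\quad V:=\E[\theta;A],\quad X_i:=\E[e_i(\ell)\theta;A],\quad X:=\frac1m\sum_iX_i,\quad Y:=V-X .
\]
Thus $M$ is the mass of open publishers and $V$ is their total value, of which $X$ is extracted and $Y$ is returned as traffic. Note that $X_i\le V\le M\le1$ and $V>0$.

\begin{assumption}[dynamics and payoffs]\label{ass:dyn}
The volume follows $\dot N=nN(1-N/K)-\lambda N$ from $N(0)\in(0,K)$. Renewal is funded by the revenue of open publishers, $n=\pi rY$. Depreciation responds to the share of value extracted, $\lambda=\lambda(X/V)$. Engine $i$ maximizes the long-run average of $\frac1m(X_i/M)N(t)$.
\end{assumption}

The ratio $X_i/M$ is what engine $i$ extracts from an average page. With a single class it equals $e_i$ times the average quality of open publishers, and we recover exactly the game of \cite[Section 7.5]{peyronnet}. Both assumptions are in force throughout. An equilibrium is a pure Nash equilibrium, and all constants depend on the primitives only.

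The volume converges to $K(1-\lambda/n)_+$. With $\alpha:=\lambda(1)/(\pi r)$ and $\beta:=\delta/(\pi r)$, this limit is
\[
N^*=K\nu_+,\qquad \nu=\nu(V,Y):=1-\frac{\alpha}{Y}+\frac{\beta}{V},
\]
where $\nu=-\infty$ if $Y=0$. The payoffs and the rent are therefore
\begin{equation}\label{eq:payoff}
J_i=\frac Km\,\frac{X_i}{M}\,\nu_+,\qquad R:=\sum_iJ_i=K\,\frac XM\,\nu_+\;\le\;N^*.
\end{equation}

\begin{lemma}[the steady state]\label{lem:nu}
Let $y_0:=\alpha-\beta>0$, $C_0:=\alpha/y_0^2$ and $0<Y\le V$.
\begin{itemize}
\item[(a)] As a function of $V$ and of the returned share $\sigma:=Y/V$, the quantity $\nu$ is strictly increasing in both.
\item[(b)] $\nu\le1-y_0/Y$. In particular $\nu<1$, and $\nu>0$ implies $Y>y_0$ and $\alpha/Y^2<C_0$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), write $\nu=1-(\alpha/\sigma-\beta)/V$ and note that $\alpha/\sigma>\beta$. For (b), use $\beta/V\le\beta/Y$.
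\end{proof}

Under a uniform rate, $n-\lambda$ is strictly decreasing in the rate, and $e^*$ is its zero \cite[Proposition 1]{peyronnet}. Let $N_{\mathrm{out}}:=K\nu\bigl(\E[\theta],s(1)\E[\theta]\bigr)_+$ be the volume at the uniform rate $\eout$. Then
\begin{equation}\label{eq:pmix}
e^*>\eout\iff N_{\mathrm{out}}>0\iff \pi>\pmix:=\frac{\lambda(\eout)}{(\omega-\kappa)\,\E[\theta]} .
\end{equation}

\section{Two causes of dissipation}\label{sec:upper}

A small engine has little effect on renewal through the traffic it withholds. It holds back on a class only if a higher rate would drive publishers away. This check fails when nobody in the class is about to leave, or when those who are form too small a part of it.

\subsection{First cause: slack}

Unless the corpus is already small, no class receives more traffic than its most demanding member requires.

\begin{lemma}[slack is extracted]\label{lem:slack}
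Let $h(\ell)\in[0,1]$ be measurable, with $\theta\le h(\ell)$ almost surely. In every equilibrium with $\nu>C_0/m$, we have $1-\bar E(\ell)\le s(h(\ell))$ almost surely.
\end{lemma}

\begin{proof}
Otherwise, for some $\varepsilon\in(0,1)$, the event $L=\{1-\bar E(\ell)\ge s(h(\ell))+\varepsilon\}$ has positive probability. It depends only on the label, and almost all its publishers are open. Some engine $i$ has $Z:=\E[(1-e_i)\theta;L]>0$. Let it play $e_i+\tau(1-e_i)\mathbf 1_L$ with $0<\tau\le\varepsilon$. Then $M$ and $V$ do not change, $X_i$ becomes $X_i+\tau Z$, and $Y$ becomes $Y-\tau Z/m$. The derivative of $X_i\nu$ at $\tau=0$ is
\[
Z\Bigl(\nu-\frac{\alpha X_i}{mY^2}\Bigr)\ge Z\Bigl(\nu-\frac{C_0}{m}\Bigr)>0,
\]
so the deviation is profitable for small $\tau$.
\end{proof}

\subsection{Second cause: coarse classes}

For a classification with at most countably many labels, define its \emph{resolution}
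\[
\rho:=\sum_j\rho_j,\qquad \rho_j:=\operatorname*{ess\,sup}_\theta\PP(\ell=j\mid\theta).
\]
Its logarithm is the maximal leakage from quality to label \cite{issa}. With $k$ classes, $\rho\le k$. If labels are independent of quality, $\rho=1$ however many there are.

We call class $j$ \emph{funded} if $\bar E(j)<1$, and we write $V_j:=\E[\theta;A\cap\{\ell=j\}]$. Let $\Lambda:=f_+r/\kappa$ and $C_1:=\Lambda+C_0(1+\Lambda)$.

\begin{lemma}[funded classes are small]\label{lem:small}
For such a classification, in every equilibrium with $\nu>0$, every funded class satisfies $V_j\le C_1\rho_j/(m\nu)$.
\end{lemma}

\begin{proof}
Some engine has $e_i(j)<1$. Let it raise this rate by a small $\tau>0$, and let $B$ be the set of publishers that leave. They belong to class $j$, their qualities exceed $\theta_0$, and their values of $s(\theta)$ lie in an interval of length $\tau/m$. By \eqref{eq:slope}, $\PP(B)\le\Lambda\rho_j\tau/m$. We also have $V_j\le\rho_j$. Denoting the new aggregates by primes,
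\begin{align*}
X_i'&\ge X_i+\tau V_j-\PP(B)\ge X_i+\tau\bigl(V_j-\Lambda\rho_j/m\bigr),\\
Y'&\ge Y-\tau V_j/m-\PP(B)\ge Y-\tau(1+\Lambda)\rho_j/m .
\end{align*}
Since $M'\le M$ and $V'\le V$, the new payoff is, for small $\tau$, at least
\[
\frac{K}{mM}\Bigl(X_i+\tau\bigl(V_j-\Lambda\rho_j/m\bigr)\Bigr)\,\nu\bigl(V,\;Y-\tau(1+\Lambda)\rho_j/m\bigr).
\]
This expression equals $J_i$ at $\tau=0$, so its derivative there is nonpositive:
\[
\Bigl(V_j-\frac{\Lambda\rho_j}{m}\Bigr)\nu\le\frac{\alpha X_i}{Y^2}\,\frac{(1+\Lambda)\rho_j}{m}.
\]
The claim follows from Lemma~\ref{lem:nu}~(b).
\end{proof}

\begin{theorem}[limits of classification]\label{thm:upper}
For every $m\ge1$, every classification and every equilibrium:
\begin{itemize}
\item[(a)] $R\le N^*\le\max\{N_{\mathrm{out}},\,KC_0/m\}$;
\item[(b)] if there are at most countably many labels, $R\le N^*\le\dfrac{KC_1}{y_0}\cdot\dfrac{\rho}{m}$.
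\end{itemize}
\end{theorem}

\begin{proof}
(a) If $\nu>C_0/m$, Lemma~\ref{lem:slack} with $h\equiv1$ gives $Y/V\le s(1)$. As $V\le\E[\theta]$, Lemma~\ref{lem:nu}~(a) gives $N^*\le N_{\mathrm{out}}$.

(b) Assume $\nu>0$. Only funded classes contribute to $Y$, and class $j$ contributes at most $V_j$. Lemmas~\ref{lem:nu} and~\ref{lem:small} give $y_0<Y\le C_1\rho/(m\nu)$.
\end{proof}

\section{Mixed classes}\label{sec:mixed}

We now show that the two causes are the only ones: Theorem~\ref{thm:upper} gives the right order of magnitude for the best classification.

\subsection{An equilibrium test}

Payoffs need not be concave, and an engine may raise its rate on some classes while lowering it on others. The next lemma controls all such deviations at once.

\begin{lemma}[gain from a deviation]\label{lem:test}
Suppose all engines play $e(\ell)$, with $X>0$ and $\nu>0$, and earn $J$ each. One engine deviates to $e'(\ell)$ and earns $J'>0$. Suppose the open set becomes $A\setminus B$ for some $B\subseteq A$, with mass at least $M_->0$ and value at least $V_->0$. Then
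\[
\log\frac{J'}{J}\le\chi Z-\E[\gamma;B],
\]
where $Z:=\E[(e'-e)\theta;A\setminus B]$ and
\[
\chi:=\frac1X-\frac{\alpha}{m\nu Y^2},\qquad
\gamma:=\frac{e\theta}{X}+\frac{\theta}{\nu}\Bigl(\frac{\alpha(1-e)}{Y^2}-\frac{\beta}{VV_-}\Bigr)-\frac1{M_-}.
\]
\end{lemma}

\begin{proof}
Let $X'$ be the value extracted by the deviating engine. We have
\begin{align*}
X'&=X+Z-\E[e\theta;B], & Y'&=Y-Z/m-\E[(1-e)\theta;B],\\
V'&=V-\E[\theta;B], & M'&=M-\PP(B).
\end{align*}
The concavity of $Y\mapsto-\alpha/Y$ and the bound $V'\ge V_-$ give
\[
\nu'-\nu\le\frac{\alpha}{Y^2}(Y'-Y)+\frac{\beta}{VV_-}(V-V').
\]
Applying $\log x\le x-1$ to the three factors of $J'/J=(X'/X)(\nu'/\nu)(M/M')$, we get
\[
\log\frac{J'}{J}\le\frac{X'-X}{X}+\frac{\nu'-\nu}{\nu}+\frac{\PP(B)}{M_-}.
\]
Substitution gives the result.
\end{proof}

The term $\chi Z$ accounts for the change in extraction from the publishers that stay. The term $\gamma$ is a lower bound on the cost of each departure.

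\subsection{The best classification}

Let $R_k(m)$ be the supremum of the rent over all classifications with at most $k$ classes and all their equilibria. For $k=\infty$ we allow every classification.

\begin{theorem}[rent under the best classification]\label{thm:main}
There are constants $c,C>0$ and $m_0$ such that the following holds for all $m\ge m_0$ and $2\le k\le\infty$.
\begin{itemize}
\item[(a)] If $e^*\le\eout$, then $c/m\le R_k(m)\le C/m$.
\item[(b)] If $e^*>\eout$, then $c\min\{1,k/m\}\le R_k(m)\le C\min\{1,k/m\}$.
\item[(c)] If $e^*>\eout$, there are a classification with a continuum of labels and a rate function, both independent of $m$, that give an equilibrium with rent at least $c$.
\end{itemize}
All the lower bounds are attained by symmetric equilibria.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, from \eqref{eq:pmix} and from $N^*\le K$.

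For the lower bounds, let $v(h):=\int_0^h\theta f(\theta)\,d\theta$ and $\psi(h):=\nu\bigl(v(h),s(h)v(h)\bigr)$. The function $\psi$ is continuous and strictly increasing on $(\theta_0,1]$, and tends to $-\infty$ at $\theta_0$. By \eqref{eq:pmix}, $\psi(1)>0$ exactly when $e^*>\eout$. In that case let $h^*\in(\theta_0,1)$ be its zero. Otherwise let $h^*:=1$. We have $v(h^*)>y_0$, by Lemma~\ref{lem:nu}~(b) in the first case and by Assumption~\ref{ass:prim} in the second.

\medskip\noindent\emph{Step 1: two classes give a rent of order $1/m$.}
Fix $h\in(\theta_0,h^*)$ with $V:=v(h)>y_0$. The increasing function $\sigma\mapsto\nu(V,\sigma V)$ vanishes at $\sigma^*:=\alpha/(V+\beta)$. We have $\sigma^*<1$ because $V>y_0$, and $\sigma^*>s(h)$ because $\psi(h)<0$. The equation
\begin{equation}\label{eq:foc}
m\,\nu(V,\sigma V)=\frac{\alpha(1-\sigma)}{\sigma^2V}
\end{equation}
has a unique solution $\sigma_m\in(\sigma^*,1)$, since on this interval the left side increases from zero and the right side decreases to zero. The right side is bounded there, so $\sigma_m\to\sigma^*$.

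Take the classes $[0,h]$ and $(h,1]$. Let every engine play $1-\sigma_m$ on the first and $1$ on the second. The open set is $[0,h]$. If $1/m\le\min\{s(h),\sigma^*-s(h)\}$, no single engine can change it. Equation \eqref{eq:foc} says that $\chi=0$, so by Lemma~\ref{lem:test} this profile is an equilibrium. Its rent satisfies
\[
mR\longrightarrow\frac{K\alpha(1-\sigma^*)^2}{(\sigma^*)^2F(h)}>0 .
\]
This proves (a), and it proves (b) for $k$ below any fixed bound. From now on, $e^*>\eout$.

\medskip\noindent\emph{Step 2: the mixed classes.}
Let $\eta>0$ satisfy $\theta_0<h^*-2\eta$ and $h^*+2\eta<1$. For $h\in[h^*,h^*+2\eta]$ and an integer $1\le q\le m$, put $h_j:=h-\eta+j\eta/q$ for $0\le j\le q$. We use $q+1$ labels.
\begin{itemize}
\item A publisher with $\theta\in(h_{j-1},h_j]$ gets the label $j$. We call it an \emph{anchor}.
\item A publisher with $\theta\le h-\eta$ gets a uniformly random label in $\{1,\dots,q\}$.
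\item A publisher with $\theta>h$ gets the label $0$.
\end{itemize}
Every engine plays $e(0)=1$ and $e(j)=1-s(h_j)$ for $j\ge1$. The open set is $\{\theta\le h\}$, and on it $s(h-\eta)\le1-e\le s(h)$. Hence
\begin{equation}\label{eq:range}
V=v(h),\qquad s(h-\eta)\le Y/V\le s(h),\qquad X\ge X_-:=\eout\,v(h^*).
\end{equation}
For fixed $q$, the aggregates are continuous in $h$. By \eqref{eq:range} and Lemma~\ref{lem:nu}~(a), $\nu\le0$ at $h=h^*$, and $\nu\ge\psi(h^*+\eta)>0$ at $h=h^*+2\eta$. By choosing $h$ we can thus give $\nu$ any value in $(0,\psi(h^*+\eta)]$.

Let $V_-:=v(h-2\eta)$ and $M_-:=F(\theta_0)$. As $\eta\to0$, uniformly in $h$, in $q$ and over the open publishers,
\[
\frac{\alpha(1-e)}{Y^2}-\frac{\beta}{VV_-}\longrightarrow\frac{\alpha/s(h^*)-\beta}{v(h^*)^2}=:2\varepsilon>0 .
\]
We fix $\eta$ so small that the left side is always at least $\varepsilon$. Now set
\[
c_1:=f_-\min\{1/D,\eta\},\qquad
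c_2:=\min\Bigl\{\psi(h^*+\eta),\ \frac{\theta_0\varepsilon M_-}{2},\ \frac{\theta_0\varepsilon c_1X_-}{2(1+f_+)}\Bigr\},
\]
and choose $h$ so that $\nu=c_2q/m$.

\medskip\noindent\emph{Step 3: the profile is an equilibrium if $q\ge C_0/c_2$ and $1/m\le\min\{s(h^*),\kappa\eta/r\}$.}
A single engine moves $\bar E$ by at most $1/m$. It cannot reopen a publisher of class $0$, because $1/m\le s(h^*)$. By \eqref{eq:slope}, it cannot drive away a publisher with $\theta\le h-2\eta$. So Lemma~\ref{lem:test} applies, with our $M_-$ and $V_-$, to every deviation $e'$ that earns a positive payoff. Since $m\nu\ge C_0$, we have $0\le\chi\le1/X_-$. Since $\nu\le c_2$, on $B$ we have
\[
\gamma\ge\frac{\theta_0\varepsilon}{\nu}-\frac1{M_-}\ge\frac{\theta_0\varepsilon}{2\nu}.
\]

Let $\Delta_j:=(e'(j)-e(j))_+\le1$ and $\Delta:=\sum_{j=1}^q\Delta_j$. Each class $j\ge1$ has mass at most $(1+f_+)/q$, so $Z\le(1+f_+)\Delta/q$. By \eqref{eq:slope}, every anchor of class $j$ at distance less than $\Delta_j/(Dm)$ from $h_j$ leaves. Using $q\le m$,
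\[
\PP(B)\ge f_-\sum_{j=1}^q\min\Bigl\{\frac{\Delta_j}{Dm},\frac\eta q\Bigr\}\ge\frac{c_1\Delta}{m}.
\]
Therefore
\[
\log\frac{J'}{J}\le\frac{(1+f_+)\Delta}{qX_-}-\frac{\theta_0\varepsilon c_1\Delta}{2m\nu}
=\frac\Delta q\Bigl(\frac{1+f_+}{X_-}-\frac{\theta_0\varepsilon c_1}{2c_2}\Bigr)\le0 .
\]
The profile is an equilibrium, with rent at least $KX_-c_2\,q/m$.

To obtain (b), take $m_0\ge C_0/c_2$ large enough for Steps 1 and 3. If $k-1\ge C_0/c_2$, use $q=\min\{k-1,m\}$, for which $q/m\ge\frac12\min\{1,k/m\}$. For smaller $k$, use Step 1.

\medskip\noindent\emph{Step 4: one classification for all $m$.}
Modify Step 2 as follows. Each anchor is labelled by its own quality, each publisher below $h-\eta$ gets a uniform label in $(h-\eta,h]$, and $e(\ell)=1-s(\ell)$ on these labels. The bounds of Step 2 are unchanged, so we can choose $h$ with $\nu=c_2$, independently of $m$. For $m\ge m_0$, the bounds on $\chi$ and $\gamma$ in Step 3 still hold.

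Suppose a deviation raises the rate on a set of labels of Lebesgue measure $l$. All the anchors with these labels leave, so $\PP(B)\ge f_-l$. Only the other members of these classes contribute positively to $Z$, so $Z\le l/\eta\le\PP(B)/c_1$. Then
\[
\log\frac{J'}{J}\le\PP(B)\Bigl(\frac1{c_1X_-}-\frac{\theta_0\varepsilon}{2c_2}\Bigr)\le0,
\]
which proves (c).
\end{proof}

\subsection{Interpretation}

An engine that raises its rate on a class moves the average rate by at most $1/m$. It drives away a mass of order $1/m$ at most, and it gains on the whole class, whose mass is of order $1/k$. Under a uniform rate the gain dominates until the corpus is nearly gone. With $k$ of order $m$, the two effects are comparable, and restraint is compatible with a corpus of constant size.

The anchors and the other members play different roles. The anchors get about the traffic they require, and their readiness to leave holds the rate down. The others get more than they require, and this surplus helps pay for renewal. No publisher makes a threat: each one simply takes its better option.

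Users share the fate of the rent. As in \cite{peyronnet}, let them value direct answers at $a$ and visits at $b$, with $a>b\ge0$. Their long-run surplus is $\bar U=(aX+bY)N^*/M$, and welfare is $W=\bar U+R$.

\begin{corollary}[volume and welfare]\label{cor:welfare}
Theorem~\ref{thm:main} remains true with the rent replaced by $N^*$, $\bar U$ or $W$, with constants that may also depend on $a$.
\end{corollary}

\begin{proof}
We have $R\le N^*$ and $aR\le\bar U\le aN^*$. The lower bounds were proved for $R$ and the upper bounds for $N^*$.
\end{proof}

\begin{remark}[other equilibria]\label{rem:ruin}
A good classification makes survival an equilibrium, but not the only one. If $m\ge1/y_0$ and all the other engines play $1$, a single engine cannot bring $Y$ above $y_0$. The mutual-ruin equilibrium of \cite[Remark 3]{peyronnet} therefore exists under every classification.
\end{remark}

\section{Quality grades}\label{sec:grades}

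A \emph{grading} is either a partition of $[0,1]$ into finitely many intervals or the classification by \emph{exact quality}, $\ell=\theta$. Under a grading, the open set is a set of qualities $A\supseteq[0,\theta_0]$. Let $T(A):=\E[s(\theta)\theta;A]$ be the least traffic that keeps it open. For $t\in[\theta_0,1]$, let
\[
A_t:=[0,\theta_0]\cup[t,1],
\]
with mass $M_t$, value $V_t$ and least traffic $T_t$.

\begin{lemma}[exchange]\label{lem:exchange}
Let $A\supseteq[0,\theta_0]$ have value $V$, let $T(A)\le Y<V$, and let $A_t$ have the same mass as $A$. There is $Y'\ge T_t$ such that
\[
V_t\ge V,\qquad Y'/V_t\ge Y/V,\qquad V_t-Y'\ge V-Y .
\]
The last inequality is strict unless $A=A_t$ up to a null set. If $Y=T(A)$, one can take $Y'=T_t$.
\end{lemma}

\begin{proof}
Passing from $A$ to $A_t$ replaces publishers by an equal mass of better ones. So $d:=V_t-V\ge0$, with equality only if the sets agree almost everywhere. On $[\theta_0,1]$ the function $s(\theta)\theta$ is affine with slope $\omega/r<1$, so $T_t=T(A)+(\omega/r)d$. The choice $Y':=Y+d\max\{\omega/r,Y/V\}$ has the stated properties. If $Y=T(A)$, then $Y/V\le s(1)<\omega/r$, and $Y'=T_t$.
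\end{proof}

\subsection{A single engine}

Under a uniform rate, the best publishers are the first to leave \cite[Theorem 1]{peyronnet}. An engine that can tailor its rate keeps them. Any publishers it loses come from the middle of the distribution.

\begin{proposition}[the best publishers stay]\label{prop:single}
Let $m=1$ and $\ell=\theta$. An optimal rate function exists, and every optimal one has open set $A_t$, up to a null set, for some $t\in[\theta_0,1)$.
\end{proposition}

\begin{proof}
The engine can obtain exactly the pairs $(A,Y)$ with $A\supseteq[0,\theta_0]$ and $T(A)\le Y\le V$. It suffices to play $1$ outside $A$ and a suitable multiple of $1-s(\theta)$ on $A$. A small uniform rate earns a positive payoff. By Lemmas~\ref{lem:nu}~(a) and~\ref{lem:exchange}, any pair with positive payoff is improved strictly by a pair with open set $A_t$, unless it is already of that form. The payoff is continuous on the compact set of feasible pairs $(t,Y)$, so a maximum exists.

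Suppose it is attained at $t=1$, and let $\bar e:=X/V\in(0,1)$. Reopen all the publishers above $\theta_0$ at the rate $\bar e\,(1-s(\theta))$. Each yields
\[
\bar e\,(1-s(\theta))\,\theta=\bar e\bigl((1-\omega/r)\theta+\kappa/r\bigr)\ge\bar e\,\theta_0>\bar e\,V/M=X/M .
\]
So $X/M$ increases. Both $V$ and $Y/V$ increase as well, which contradicts optimality.
\end{proof}

\subsection{Competition between engines}

Define
\[
\pgr:=\min_{\theta_0\le t<1}\frac{\lambda(1-T_t/V_t)}{r\,T_t},
\qquad
R^\circ:=\max_{\theta_0\le t\le1}K\,\frac{V_t-T_t}{M_t}\,\nu(V_t,T_t)_+ .
\]
The minimum is attained because the ratio tends to infinity as $t\to1$. The sum $rT_t=\int_t^1(\omega\theta-\kappa)f(\theta)\,d\theta$ is what the publishers above $t$ would earn by closing. So $\pi>\pgr$ says that the corpus can survive when publishers earn no more than they require. It is equivalent to $R^\circ>0$.

\begin{theorem}[rent under quality grades]\label{thm:grades}
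\leavevmode
\begin{itemize}
\item[(a)] If $\pi>\pgr$, then under exact quality and for every $m\ge KC_0/R^\circ$, the largest equilibrium rent is exactly $R^\circ$.
\item[(b)] If $\pi<\pgr$, there is a constant $C$ such that $R\le N^*\le C/m$ for every $m$, every grading and every equilibrium. If $\pi=\pgr$, the same holds with $C/\sqrt m$.
\item[(c)] We always have $\pgr>\pmix$.
\end{itemize}
\end{theorem}

\begin{proof}
Let
\[
\Gamma:=\max_{\theta_0\le t\le1}\Bigl\{T_t\Bigl(1+\frac{\beta}{V_t}\Bigr)-\alpha\Bigr\}
=\frac1{\pi r}\max_{\theta_0\le t\le1}\bigl\{\pi rT_t-\lambda(1-T_t/V_t)\bigr\}.
\]
It has the sign of $\pi-\pgr$. By Lemmas~\ref{lem:nu}~(a) and~\ref{lem:exchange}, every $A\supseteq[0,\theta_0]$ of mass $M$ and value $V$ satisfies
\begin{equation}\label{eq:pinned}
K\,\frac{V-T(A)}{M}\,\nu(V,T(A))_+\le R^\circ,
\qquad
T(A)\Bigl(1+\frac\beta V\Bigr)-\alpha\le\Gamma .
\end{equation}

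(a) An equilibrium with $R>R^\circ\ge KC_0/m$ has $\nu>C_0/m$. Lemma~\ref{lem:slack} with $h(\ell)=\ell$ then gives $Y=T(A)$, which contradicts \eqref{eq:pinned}.

Conversely, let $t$ attain $R^\circ$. Let every engine play $1-s(\theta)$ on $A_t$ and $1$ elsewhere. The rent is $R^\circ$. Consider a deviation, and let $A$ be the resulting open set, with mass $M$, value $V$, least traffic $T$ and actual traffic $Y=T+z$, where $z\ge0$. Each other engine $j$ returns $V-X_j\le T$. The deviating engine therefore returns at least $T+mz$, and its payoff is at most $G(z)/m$, where
\[
G(z):=K\,\frac{V-T-mz}{M}\,\nu(V,T+z)_+,\qquad 0\le z\le\frac{V-T}{m}.
\]
By \eqref{eq:pinned}, $G(0)\le R^\circ$, and $G$ vanishes at the right endpoint. If $\max G>R^\circ$, the maximum is interior and has $\nu>0$. The first-order condition gives $m\nu=\alpha(V-T-mz)/(T+z)^2\le C_0$. Then $\max G\le K\nu\le KC_0/m\le R^\circ$, a contradiction. So the profile is an equilibrium.

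(b) We may assume $\nu>C_0/m$. Under exact quality, Lemma~\ref{lem:slack} gives $Y=T(A)$, so $0<Y\nu\le\Gamma$ by \eqref{eq:pinned}, which is impossible. Consider then a partition into intervals, and a funded class $j$ with endpoints $x_j<x_j'$ and $V_j>0$. Lemma~\ref{lem:slack}, with $h$ the right endpoint of each class, gives $1-\bar E(j)=s(t_j)$ for some $t_j\in(\theta_0,x_j']$. The open part of the class runs from $x_j$ to $t_j$. By Lemma~\ref{lem:small},
\[
\frac{f_-\theta_0}{2}\,(t_j-x_j)\le\frac{f_-}{2}\,(t_j^2-x_j^2)\le V_j\le\frac{C_1}{m\nu}.
\]
Since $s$ is $D$-Lipschitz, the open publishers of this class satisfy
\[
1-\bar E(j)-s(\theta)\le\frac{C_2}{m\nu},\qquad C_2:=\frac{2DC_1}{f_-\theta_0}.
\]
The same inequality is trivial in a class that is not funded. Hence $Y\le T(A)+C_2V/(m\nu)$, and \eqref{eq:pinned} gives
\[
0<y_0\nu<Y\nu=Y\Bigl(1+\frac\beta V\Bigr)-\alpha\le\Gamma+\frac{C_2(1+\beta)}{m\nu}.
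\]
If $\Gamma<0$, this yields $\nu\le C_2(1+\beta)/(|\Gamma|m)$. If $\Gamma=0$, it yields $\nu^2\le C_2(1+\beta)/(y_0m)$.

(c) For every $t<1$ we have $T_t<s(1)V_t$. So $\lambda(1-T_t/V_t)>\lambda(\eout)$ and $rT_t<(\omega-\kappa)\E[\theta]$. It remains to apply this at the minimizing $t$ and compare with \eqref{eq:pmix}.
\end{proof}

When engines are many, a wide grade cannot be defended, because few of its members are close to leaving. A narrow grade can, but its members then earn little more than their outside options. For $\pmix<\pi\le\pgr$, no choice of grades gives both a defended rate and enough revenue. Mixed classes do. Table~\ref{tab:regimes} collects the regimes.

\begin{table}[h]
\centering
\small
\begin{tabular}{lccc}
\toprule
Productivity & One class & Best grading & Best classification\\
\midrule
$\pi\le\pmix$ & $O(1/m)$ & $\Theta(1/m)$ & $\Theta(1/m)$\\
$\pmix<\pi<\pgr$ & $O(1/m)$ & $\Theta(1/m)$ & $\Theta(1)$\\
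$\pi>\pgr$ & $O(1/m)$ & $\Theta(1)$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\caption{Largest equilibrium rent as $m\to\infty$. The lower bounds of order $1/m$ come from Step 1 in the proof of Theorem~\ref{thm:main}, whose two classes form a grading.}\label{tab:regimes}
\end{table}

\section{Classification as a survival mechanism}\label{sec:mechanism}

The results suggest an addition to the seven mechanisms of \cite{peyronnet}: form classes of publishers, and require each engine to treat the members of a class alike.

\paragraph{Equal treatment.} The rule leaves the level of each rate to the engines. It must nevertheless be enforced when $\pmix<\pi\le\pgr$. An industry that could condition on exact quality instead would be in the situation of Theorem~\ref{thm:grades}~(b).

\paragraph{The cost of opting out.} Condition \eqref{eq:pmix} is equivalent to
\[
\kappa<\omega-\frac{r\,\lambda(1)}{\pi r\,\E[\theta]+\delta}.
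\]
At a given uniform rate, cheaper opt-out can only harm the corpus, as \cite{peyronnet} observes. With classes and many engines, opt-out is what restrains extraction. When the right side is positive, lowering $\kappa$ below it moves the best equilibrium volume from order $1/m$ to order $1$.

\paragraph{Precision.} The designer needs accurate information. Suppose countably many labels are computed from a score $\theta+\xi$, with $\xi$ independent and uniform on $[-\zeta,\zeta]$. Then $\rho_j\le\frac1{2\zeta}\int_{-\zeta}^{1+\zeta}\PP(\ell=j\mid\text{score}=x)\,dx$, so $\rho\le1+1/(2\zeta)$. By Theorem~\ref{thm:upper}~(b), a rent of constant order requires $\zeta=O(1/m)$. A fixed measurement error brings dissipation back in the limit.

\section{Conclusion}\label{sec:conclusion}

Whether competition must dissipate the crawlable commons depends on which publishers the engines can treat differently. In the stationary game, some classification supports a non-vanishing rent exactly when opting out begins strictly before the erosion threshold, and it takes a number of classes of the order of the number of engines. Quality grades need more: the publishers' outside options must be able to finance renewal.

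We have not determined the best constants in Theorem~\ref{thm:main}, nor how engines would coordinate on a good equilibrium. Publishers that block engines one by one also lie outside the model.

\appendix
\section{Numerical instantiation}\label{sec:appendix}

We use the parameters of \cite[Appendix A]{peyronnet}: uniform quality, $r=K=1$, $\omega=0.6$, $\kappa=0.3$, $\pi=1.2$, $\lambda(0)=0.05$ and $\delta=0.1$. Then $\theta_0=1/2$, $\eout=0.7$, $\alpha=1/8$, $\beta=1/12$ and $C_0=72$. With uniform rates, a single engine earns about $0.168$. The equilibrium rent is below $0.05$ for $m=50$ and tends to zero.

\paragraph{Grades fail.} Here $T_t=0.3\,t(1-t)\le0.075$ and $T_t/V_t\le0.3$, so $\Gamma\le0.075+0.025-0.125<0$. By Theorem~\ref{thm:grades}~(b), the rent is $O(1/m)$, uniformly over all gradings.

\paragraph{A mixed classification works for every $m\ge8$.} Label each publisher in $[0.9,1]$ by its quality, and give every other publisher a uniform label in $[0.9,1]$. Let all engines play $e(\ell)=1-s(\ell)$, so that $4/15\le1-e\le0.3$. Every publisher is open, hence $M=1$ and $V=1/2$. Moreover
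\[
Y=0.405\bigl(0.6-3\ln\tfrac{10}{9}\bigr)+0.027\approx0.14199,\qquad X\approx0.35801,\qquad\nu\approx0.28630,
\]
and $R\approx0.1025$.

We apply Lemma~\ref{lem:test} with $m\ge8$. Since $\alpha X/(\nu Y^2)<7.8$, we have $0\le\chi\le1/X$. After any deviation, $1-\bar E\ge\frac78\cdot\frac4{15}>s(0.8)$, so we may take $M_-=0.8$ and $V_-=0.32$. Then
\[
\gamma\ge\theta\Bigl(\frac{0.7}{X}+\frac1\nu\Bigl(\frac1{30\,Y^2}-\frac{25}{48}\Bigr)\Bigr)-1.25\ge5.9\,\theta-1.25 .
\]
This is positive on $B$, and exceeds $4$ for $\theta\ge0.9$. Suppose the deviation raises the rate on a set of labels of measure $l$. The anchors with these labels leave, so $\E[\gamma;B]\ge4l$. The other members of these classes have total value $4.05\,l$, so $\chi Z\le0.3\cdot4.05\,l/X\le3.4\,l$. No deviation is profitable. The rent is about 61\% of the single-engine rent, for every $m\ge8$.

\paragraph{This is close to the best possible.} Under any classification, closed publishers have quality above $1/2=\E[\theta]$, so $V\le V/M\le1/2$. Let $m\ge618$, so that $C_0/m\le7/60$. An equilibrium with $R>7/60$ has $\nu>C_0/m$, and so $\sigma\le0.3$ by Lemma~\ref{lem:slack}. Then
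\[
R\le\frac{1-\sigma}{2}\Bigl(\frac76-\frac1{4\sigma}\Bigr)\le\frac7{60},
\]
because the middle expression increases on $(0,0.3]$. This is a contradiction. For $m\ge618$ we therefore have $0.102<R_\infty(m)\le7/60<0.117$.

\end{document}
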